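\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\bigo}{\mathcal{O}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf\Large On the implicitness of symplectic and presymplectic\\[.4em]
integration for general Hamiltonians}

\vspace{1.2cm}
{\bf Abstract}
\end{center}

For a nonseparable Hamiltonian $H$ with $n$ degrees of freedom, the standard symplectic integrators either solve at least $n$ coupled equations per step or double the phase space. We determine when this is unavoidable. We consider one-step methods that are given locally by finitely many evaluations of $H$ and its derivatives, smooth operations and nondegenerate solves, and that are exactly symplectic for all small, compactly supported $H$.
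First, suppose that such a method acts on the original phase space, is consistent and uniformly Lipschitz, and reads only the vector field and its derivatives, within a bounded distance of the current point. Then it must solve a system with at least $n$ unknowns. In particular it cannot be explicit, and symplectic Euler is optimal.
Second, if the method is translation equivariant and depends on $H$, then the number of added degrees of freedom plus the size of its largest system is at least $n$. Every such split is attained.
Third, the obstruction disappears when the value of $H$ may be read and translation symmetry is given up. In every dimension, two evaluations of $H$ with its derivatives up to order $2r+2$ give an exactly symplectic method of order $r$ for smooth, possibly time-dependent Hamiltonians with bounded derivatives. One evaluation never suffices. Fourteen evaluations of $H$ and its gradient give a method of order $1/4$. The equations solved by these two methods involve stored data only, and their arithmetic cost is not counted.

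\newpage
\tableofcontents
\newpage

\section{Introduction}

Accelerated optimization methods can be viewed as discretizations of Hamiltonian systems in which an explicit dependence on time produces dissipation \cite{Wibisono,Betancourt}. Fran\c ca, Jordan and Vidal \cite{FJV} proposed to discretize such systems with \emph{presymplectic integrators}, which come from symplectic integrators by treating time as a position. For separable Hamiltonians this costs as little as one gradient per step. The general Hamiltonian of \cite{FJV} is not separable, however, and the usual integrators then become implicit. To recover explicit updates, \cite{FJV} follows Pihajoki \cite{Pihajoki} and Tao \cite{Tao} and integrates two coupled copies of the system. The form that is preserved then lives on a space of twice the dimension.

The same alternative is met throughout geometric integration. With $n$ degrees of freedom, symplectic Euler solves for $n$ unknowns, while doubling adds $n$ degrees of freedom. This suggests a first question:
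\begin{center}
\emph{How much implicitness, or how many additional variables, does exact \\ symplecticity require when nothing is known about the form of the Hamiltonian?}
\end{center}
An answer has to specify what the method may read and which symmetries it respects. So there is a second question:
\begin{center}
\emph{If every such restriction is lifted, how many times must the \\ Hamiltonian be evaluated in one explicit symplectic step?}
\end{center}

The classical negative results concern particular families of formulas. No consistent explicit Runge--Kutta or partitioned Runge--Kutta method is symplectic for general Hamiltonians \cite{SanzSerna,Hairer}. Explicit symplectic methods are available for special nonseparable systems; see \cite{Chin} and the references in \cite{Tao}. For general systems there have been several attempts to return from the doubled space to the original one. Jayawardana and Ohsawa \cite{JO} obtain a symplectic map by a projection that solves for $2n$ unknowns. McLachlan \cite{McLachlan} shows that averaging the two copies gives an explicit Runge--Kutta method, which is symplectic only to a finite order. Mei, Wu and Jiang \cite{Mei} assert that explicit symplectic integrators for general Hamiltonians can be extracted from the doubled system. Theorem~\ref{thm_field} below excludes this for smooth schemes built from nearby gradients, if symplectic means that the Jacobian of the one-step map is symplectic everywhere. The closest precedent for our setting is the work of Tupper \cite{Tupper}. He considers integrators that depend on $H$ at finitely many points, and proves under further conditions that they cannot conserve both energy and area for all planar systems.

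We answer the first question for two broad classes of methods, with no assumption on the shape of their formulas or on the number of their stages. For methods that see only the vector field near the current point, some solve must have $n$ unknowns. For translation equivariant methods, unknowns and added degrees of freedom can be traded one for one, and their total is at least $n$. The answer to the second question is two, in every dimension and for every order, provided that an evaluation returns the value of $H$ and enough derivatives.

The lower bounds come from a rigidity property. If a symplectic map depends on the behavior of $H$ near an evaluation point, then the coordinates of that point Poisson commute as functions of the initial state, except in directions along which a solve can move it. For vector field methods we combine this with a degree argument. The upper bound comes from a covering of phase space by two sets, on each of which the identity is close to a map with commuting coordinates.

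Section~\ref{sec_overview} gives the definitions and the main results. Section~\ref{sec_active} proves the rigidity property and Section~\ref{sec_lower} derives the lower bounds. Section~\ref{sec_upper} constructs the explicit methods. Section~\ref{sec_dissip} treats dissipative systems and the Bregman Hamiltonian, and Section~\ref{sec_disc} discusses limitations and open problems.

\section{Overview of the main results}
\label{sec_overview}

On $\R^{2n}$ we write $z=(q,p)$, $\omega=dp\wedge dq$ and $X_H=(\partial_pH,-\partial_qH)$. Thus $i_{X_H}\omega=-dH$, and we set $\{A,B\}=\omega(X_A,X_B)$. Fix an integer $m\ge2$ and let
\begin{equation}
\Hc=\big\{H\in C_c^\infty(\R^{2n}) : \|H\|_{C^m}<1\big\},
\end{equation}
with the topology of uniform convergence of each derivative. The lower bounds hold for every $m$. The state of a method lies in $\R^{2N}$, $N\ge n$, with a constant symplectic form that is also denoted by $\omega$. Unless stated otherwise, $N=n$.

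\begin{definition}\label{def_scheme}
A map $\phi:\Hc\times\R^{2N}\to\R^{2N}$ is a \emph{scheme with at most $u$ unknowns} if every $(H,z)$ has a neighborhood on which $\phi$ is computed by one finite program. The program starts with $z$ in memory, and each instruction stores one of the following.
\begin{enumerate}
\item An \emph{operation}: the value of a smooth function of the memory.
\item An \emph{evaluation} of order $k$: the derivatives $\partial^\alpha H(x)$, $|\alpha|\le k$, at a point $x\in\R^{2n}$ held in memory.
\item A \emph{solve}: a root $\lambda$ of a square system $\mathcal{E}(\lambda)=0$ in at most $u$ real unknowns. Here $\mathcal{E}(\lambda)$ is computed from $\lambda$ and the memory by finitely many operations and evaluations. The root depends continuously on $(H,z)$, and $\mathcal{E}'$ is invertible there.
\end{enumerate}
The scheme is \emph{symplectic} if $\phi(H,\cdot)^*\omega=\omega$ for all $H\in\Hc$. It is \emph{explicit} if $u=0$.
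\end{definition}

The program may change from one neighborhood to another, which accommodates rounding and branching as long as the result is smooth. There can be any number of solves, and $u$ bounds the size of each. A nondegenerate equation that involves only stored data, such as a linear system with the Hessian as its matrix, counts as an operation. Thus \emph{explicit} means that $H$ is never evaluated at a point that is still being solved for.

We denote the evaluation points by $x_1,\dotsc,x_s$, in order of execution. Those inside a solve are taken at the root. We also use the following terms.
\begin{itemize}
\item A \emph{vector field scheme} ignores the undifferentiated values $H(x_i)$. It sees only $X_H$ and the derivatives of $X_H$.
\item A scheme has \emph{range} $R$ if $|x_i-z|\le R$ always.
\item A scheme is \emph{translation equivariant} if there is a linear map $T:\R^{2n}\to\R^{2N}$ such that $\phi(H(\cdot-a),z+Ta)=\phi(H,z)+Ta$ for all $a,H,z$.
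\item An explicit scheme \emph{uses $s$ evaluations} if it is also given on all of $\Hc\times\R^{2N}$ by a single program with $s$ evaluations and no solves, whose operations may be discontinuous.
\item A family $\phi_h$, $0<h\le h_0$, is \emph{consistent} if $\phi_h(H,z)=z+hX_H(z)+o(h)$ for each $H\in\Hc$, uniformly on compact sets. It is \emph{uniformly Lipschitz} if, for each $H\in\Hc$, $D_z\phi_h$ is bounded on compact sets uniformly in $h$.
\end{itemize}
The last condition is weaker than the Lipschitz bound $1+\bigo(h)$ assumed in \cite{FJV}. Runge--Kutta, partitioned, Taylor, Rosenbrock and exponential methods are all translation equivariant vector field schemes of small range.

\begin{theorem}\label{thm_field}
Let $\phi_h$ be a consistent and uniformly Lipschitz family of symplectic vector field schemes on $\R^{2n}$. Suppose that they have at most $u$ unknowns and range $R$, with $R$ independent of $h$. Then
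\begin{equation}
u\ge n .
\end{equation}
Symplectic Euler attains this bound.
\end{theorem}

The number of evaluations, their order and the number of solves may grow arbitrarily fast as $h\to0$. In particular, no finite sequence of smaller solves can replace the $n\times n$ system of symplectic Euler.

\begin{theorem}\label{thm_equiv}
Let $\phi$ be a translation equivariant symplectic scheme on $\R^{2N}$ with at most $u$ unknowns. Either $\phi(H,z)$ is independent of $H$, or
\begin{equation}\label{tradeoff}
\underbrace{(N-n)}_{\textnormal{added degrees of freedom}}+\underbrace{u}_{\textnormal{unknowns}}\ \ge\ n .
\end{equation}
For each $u=0,\dotsc,n$, equality is attained by an integrator for Hamilton's equations.
\end{theorem}

Here the values of $H$ may be used and the range is arbitrary. The case $u=0$ says that the doubling of \cite{Pihajoki,Tao,FJV} is the smallest enlargement that admits an explicit equivariant method.

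These theorems leave open the schemes that read the value of $H$ and break translation symmetry. For them the cost does not grow with $n$ at all. In the next statement $H=H(t,z)$ may depend on time, in which case an evaluation also returns time derivatives. We write $\varphi_h$ for the exact flow from $t$ to $t+h$.

\begin{theorem}\label{thm_two}
Let $n,r\ge1$. There are $m$ and $h_0>0$ for which the schemes in (a) and (b) are defined and symplectic on $\R^{2n}$ for all $h\le h_0$ and all smooth $H(t,z)$ with $\|H\|_{C^m}<1$, compactly supported or not.
\begin{enumerate}
\item[(a)] There is an explicit scheme that uses two evaluations of order $2r+2$ and satisfies $\phi_h=\varphi_h+\bigo(h^{r+1})$. If $H$ is autonomous and all its derivatives are bounded, then for every $\nu>0$ the iterates obey
\begin{equation}\label{energy}
H(z_\ell)=H(z_0)+\bigo(h^r)\qquad\text{for }\ell h\le h^{-\nu},\text{ as }h\to0 .
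\end{equation}
\item[(b)] There is an explicit scheme that uses fourteen evaluations of $(H,\nabla_zH)$ and satisfies $\phi_h=\varphi_h+\bigo(h^{5/4})$.
\item[(c)] For any $m$, no consistent family of explicit symplectic schemes uses only one evaluation, whatever its order.
\end{enumerate}
The schemes in (a) and (b) have range $\bigo(h^{1/4})$ and Lipschitz constant $1+\bigo(h)$. They therefore converge on bounded time intervals with orders $r$ and $1/4$, respectively.
\end{theorem}

The implied constants depend on $n$ and $r$, and in \eqref{energy} also on $H$ and $\nu$. Part (b) satisfies every hypothesis of Theorem~\ref{thm_field} except that it reads the value of $H$. Hamilton's equations do not involve this value, yet access to it decides whether they have a local explicit symplectic integrator.

\section{Active points and Poisson brackets}
\label{sec_active}

\subsection{Dependence on the Hamiltonian}

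Work in an open set of pairs $(H,z)$ on which a scheme is given by one program. Call a function $A(H,z)$ \emph{finite} if it is a smooth function of $z$, of the roots, and of finitely many derivatives of $H$ at the evaluation points. The output $\phi$ and the points $x_i$ are finite.

Finite functions are continuous. By the implicit function theorem and the chain rule, they are smooth along smooth finite-dimensional families of $(H,z)$, and their $z$-derivatives are finite. For the same reason, for $g\in C_c^\infty(\R^{2n})$,
\begin{equation}\label{variation}
\delta_gA\equiv\frac{d}{d\theta}\Big|_{\theta=0}A(H+\theta g,z)=\sum_{i,\alpha}A_{i\alpha}\,\partial^\alpha g(x_i),
\end{equation}
where the sum has finitely many terms and the $A_{i\alpha}$ are finite.

\begin{definition}
The set $E(H,z)$ of \emph{active points} is the support of the distribution $g\mapsto\delta_g\phi(H,z)$.
\end{definition}

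This set does not depend on the program, and it is contained in $\{x_1,\dotsc,x_s\}$. Since $\delta_g\phi$ is continuous, active points \emph{persist}: every neighborhood of a point of $E(H,z)$ meets $E(H',z')$ for all $(H',z')$ close to $(H,z)$.

Call a nonempty open set $O$ of pairs $(H,z)$ \emph{regular} if the same coincidences $x_i=x_j$ hold, and the same indices are active, at all its points. Every nonempty open set contains a regular one. To see this, first maximize the number of distinct evaluation points. Then, in a small neighborhood of a maximizer, maximize the number of active points. Under small perturbations distinct points stay distinct and active points persist, so a small neighborhood of the second maximizer is regular.

The order of the instructions enters only through the next lemma.

\begin{lemma}\label{lem_causal}
For each $i$ and each $(H,z)$ there is a subspace $L_i\subset\R^{2n}$, of dimension at most $u$, that contains $\delta_gx_i$ for every $g$ vanishing near $x_1,\dotsc,x_{i-1}$.
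\end{lemma}
\begin{proof}
Roots are locally unique and continuous. So for small $\theta$, replacing $H$ by $H+\theta g$ changes none of the instructions completed before the $i$th evaluation. If this evaluation is not part of a solve, then $\delta_gx_i=0$. Otherwise $x_i=\Xi(\lambda)$ for $\lambda$ near the root, where $\Xi$ does not depend on $\theta$ or $g$. Take $L_i$ to be the image of $\Xi'$ at the root.
\end{proof}

\subsection{Rigidity}

Let $\phi$ be symplectic, and let $d$ denote the exterior derivative in $z$. Define the 1-form
\begin{equation}\label{beta}
\beta[g]=\omega\big(\delta_g\phi,\,D_z\phi\;\cdot\,\big).
\end{equation}
Differentiating $\phi^*\omega=\omega$ in the direction $g$ gives the first identity below. The product rule and the symmetry of second derivatives give the second:
\begin{equation}\label{closed}
d\beta[g]=0,\qquad \delta_f\beta[g]-\delta_g\beta[f]+d\big(\omega(\delta_f\phi,\delta_g\phi)\big)=0 .
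\end{equation}
This is the usual compatibility relation for two-parameter families of symplectic maps \cite{Banyaga}. If $\beta[f]=dA$ and $\beta[g]=dB$, then $\delta_f\phi=-D_z\phi\,X_A$ and $\delta_g\phi=-D_z\phi\,X_B$, so that $\omega(\delta_f\phi,\delta_g\phi)=\{A,B\}$.

\begin{lemma}\label{lem_rigid}
Let $\phi$ be a symplectic scheme, let $O$ be regular, and let $x=x_i$ be active on $O$. Then the following holds at some point of $O$. If a subspace $L\subset\R^{2n}$ contains $\delta_gx$ for every $g$ that vanishes near all evaluation points different from $x$, then
\begin{equation}\label{commute}
\{\xi\cdot x,\eta\cdot x\}=0\qquad\text{for all }\xi,\eta\in L^\perp .
\end{equation}
\end{lemma}

\begin{proof}
Write $\hat\xi=d(\xi\cdot x)$ and $\Pi(\xi,\eta)=\{\xi\cdot x,\eta\cdot x\}$. At a point where $D_zx$ has rank at most one, $\Pi=0$ and we are done. We may therefore shrink $O$ so that two fixed components of $\hat\xi$, say $\hat\xi_1$ and $\hat\xi_2$, are independent linear forms in $\xi$ throughout $O$.

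After shrinking $O$ again, we can fix a cutoff that equals one near $x$ and vanishes near all evaluation points different from $x$, for every $(H,z)\in O$. Let $g_\xi(w)$ be $e^{\xi\cdot w}$ times this cutoff, and write $\delta_\xi=\delta_{g_\xi}$. By \eqref{variation}, if $A$ is finite then $e^{-\xi\cdot x}\delta_\xi A$ is a polynomial in $\xi$ with finite coefficients. In particular
\begin{equation}
\beta[g_\xi]=e^{\xi\cdot x}B(\xi),\qquad \delta_\xi x=e^{\xi\cdot x}Y(\xi),
\end{equation}
with polynomials $B$ and $Y$. A superscript $(l)$ will denote the homogeneous part of degree $l$.

\emph{Step 1: a local primitive.} We claim that there is a scalar polynomial $b(\xi)$, with finite coefficients, such that
\begin{equation}\label{primitive}
\beta[g_\xi]=dK_\xi,\qquad K_\xi=e^{\xi\cdot x}b(\xi).
\end{equation}
Closedness reads $dB+\hat\xi\wedge B=0$. If $B$ has degree at most $l$ on $O$, the terms of degree $l+1$ give $\hat\xi\wedge B^{(l)}=0$. Hence $\hat\xi_1B^{(l)}_2=\hat\xi_2B^{(l)}_1$, and $\hat\xi_1$ divides $B^{(l)}_1$. Let $b'$ be the quotient, which is zero if $l=0$. Its coefficients are finite, because multiplication by $\hat\xi_1$ is an injective linear map and so has a smooth left inverse. The other components of the wedge product give $B^{(l)}=b'\hat\xi$. Subtracting $d(e^{\xi\cdot x}b')$ from $\beta[g_\xi]$ leaves a closed form of the same type and of lower degree. Induction proves the claim.

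Since $x$ is active and $D_z\phi$ is invertible, $B\ne0$. So $b$ does not vanish identically on $O$. Let $\mu$ be the largest degree that $b$ attains on $O$. We will prove \eqref{commute} at any point where $b^{(\mu)}\ne0$.

\emph{Step 2: the compatibility relation.} By \eqref{closed} and \eqref{primitive}, the function
\begin{equation}\label{curv}
\delta_\xi K_\eta-\delta_\eta K_\xi+\{K_\xi,K_\eta\}
\end{equation}
has zero differential in $z$. It has the form $e^{(\xi+\eta)\cdot x}P(\xi,\eta)$ with $P$ a polynomial, so $dP+(\hat\xi+\hat\eta)P=0$ on $O$. The part of $P$ of highest total degree is therefore annihilated by the nonzero polynomial $\hat\xi_1+\hat\eta_1$. Hence $P=0$.

\emph{Step 3: the leading terms.} Omitting the factor $e^{(\xi+\eta)\cdot x}$, we have
\begin{align*}
\delta_\xi K_\eta&=b(\eta)\,\eta\cdot Y(\xi)+(\text{terms of degree at most $\mu$ in $\eta$}),\\
\{K_\xi,K_\eta\}&=b(\xi)b(\eta)\,\Pi(\xi,\eta)+(\text{terms of degree at most $\mu$ in $\xi$ or in $\eta$}).
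\end{align*}
The terms of \eqref{curv} that have degree $\mu+1$ in each of $\xi$ and $\eta$ thus give
\begin{equation}
b^{(\mu)}(\eta)\,\eta\cdot Y^{(\mu+1)}(\xi)-b^{(\mu)}(\xi)\,\xi\cdot Y^{(\mu+1)}(\eta)+b^{(\mu)}(\xi)b^{(\mu)}(\eta)\,\Pi(\xi,\eta)=0 .
\end{equation}
Choose $\xi_0$ with $b^{(\mu)}(\xi_0)\ne0$, and put $W=Y^{(\mu+1)}/b^{(\mu)}$ near $\xi_0$. Then
\begin{equation}
\Pi(\xi,\eta)=\xi\cdot W(\eta)-\eta\cdot W(\xi)
\end{equation}
for $\xi,\eta$ near $\xi_0$. By hypothesis $Y$ takes values in $L$, hence so does $W$. Substitute $\xi=\xi_0+\theta\xi'$ and $\eta=\xi_0+\theta'\eta'$ with $\xi',\eta'\in L^\perp$. The right side becomes
$\xi_0\cdot W(\xi_0+\theta'\eta')-\xi_0\cdot W(\xi_0+\theta\xi')$,
whose mixed derivative in $\theta,\theta'$ is zero. The mixed derivative of the left side is $\Pi(\xi',\eta')$.
\end{proof}

\begin{proposition}\label{prop_null}
Let $\phi$ be a symplectic scheme on $\R^{2N}$ with at most $u$ unknowns, where $N+u<2n$. For every $H\in\Hc$ and every compact $Z\subset\R^{2N}$, the set $\bigcup_{z\in Z}E(H,z)$ lies in a compact set of Lebesgue measure zero.
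\end{proposition}

\begin{proof}
Let $x\in E(H,z)$. Every neighborhood of $(H,z)$ contains a regular set on which some $x_i$ is active and as close to $x$ as we wish. Take $i$ to be the least index that gives this point. Then $x_1,\dotsc,x_{i-1}$ are different from $x_i$, so Lemma~\ref{lem_rigid} applies with the subspace $L_i$ of Lemma~\ref{lem_causal}.

At the point it provides, $\xi\mapsto d(\xi\cdot x_i)$ maps $L_i^\perp$ onto an isotropic subspace, whose dimension is at most $N$. Since $\dim L_i^\perp\ge2n-u>N$, this map has a kernel, and $D_zx_i$ is not surjective.

Now let the neighborhood shrink, and pass to a subsequence with a fixed index $i$. By continuity, $x=x_i(H,z)$ and $D_zx_i(H,z)$ is not surjective. Thus every active point is a critical value of one of the smooth maps $x_i(H,\cdot)$. Cover $Z$ by finitely many closed balls, on each of which one program applies, and use Sard's theorem.
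\end{proof}

\section{Lower bounds}
\label{sec_lower}

\subsection{Translation equivariant schemes}

\begin{proof}[Proof of Theorem~\ref{thm_equiv}]
Suppose that $\phi$ depends on $H$. Since $\Hc$ is convex, there are active points for some $(H,z)$, and hence on some regular set $O$. Let $i$ be the least active index on $O$, and put $x=x_i$.

We claim that at each point of $O$, $\delta_gx\in L_i$ for \emph{every} $g$. Write $g=g'+g''$, where $g'$ vanishes near the active points and $g''$ vanishes near the inactive evaluation points. Lemma~\ref{lem_causal} gives $\delta_{g''}x\in L_i$. By regularity, $\delta_{g'}\phi$ vanishes on a neighborhood of $(H,z)$. There $\delta_{g'}\delta_f\phi=\delta_f\delta_{g'}\phi=0$ for all $f$. So the distribution $f\mapsto\delta_f\phi(H+\theta g',z)$ is constant for small $\theta$. Its support is then constant too, and $\delta_{g'}x=0$. This proves the claim.

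Equivariance gives $E(H(\cdot-a),z+Ta)=E(H,z)+a$. By continuity, $x(H(\cdot-a),z+Ta)=x(H,z)+a$ for small $a$. Differentiating in $a$, we obtain
\begin{equation}
D_zx\,Ta-\delta_{a\cdot\nabla H}\,x=a .
\end{equation}
For $\xi\in L_i^\perp$ this says that $d(\xi\cdot x)(Ta)=\xi\cdot a$. Hence $\xi\mapsto d(\xi\cdot x)$ is injective on $L_i^\perp$. At the point given by Lemma~\ref{lem_rigid} its image is isotropic. Therefore $2n-u\le N$, which is \eqref{tradeoff}.

For sharpness, split the variables as $(q',p')\in\R^{2u}$ and $(q'',p'')\in\R^{2(n-u)}$, and duplicate only the second group. On the resulting space, with $N=2n-u$, consider
\begin{equation}
\begin{split}
\omega&=dp'\wedge dq'+\tfrac12\,dp''\wedge dq''+\tfrac12\,d\bar p''\wedge d\bar q'',\\
\bar H&=\tfrac12H(q',p',q'',\bar p'')+\tfrac12H(q',p',\bar q'',p'').
\end{split}
\end{equation}
The diagonal $(\bar q'',\bar p'')=(q'',p'')$ is invariant under the flow of $\bar H$ and carries the original dynamics. Apply symplectic Euler to the two terms in turn. The first term conserves $q''$ and $\bar p''$, and the second conserves $\bar q''$ and $p''$. So each step is implicit only in the $u$ components of $p'$. The composition is a symplectic, translation equivariant, first-order integrator for $\bar H$.
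\end{proof}

\subsection{Vector field schemes}

Let $\phi$ be a symplectic vector field scheme on $\R^{2n}$, with range $R$ and fewer than $n$ unknowns. Fix $H\in\Hc$, and write $E(Z)=\bigcup_{z\in Z}E(H,z)$.

The closed form $\beta[g]$ vanishes at distance greater than $R$ from $\supp g$. In dimension $2n\ge2$ the complement of a ball is connected. So there is a unique compactly supported function $K[g]$ with $dK[g]=\beta[g]$. Integrating $\beta[g]$ along a ray shows that
\begin{equation}
k_z:g\mapsto K[g](z)
\end{equation}
is a distribution. If $g$ is supported in a ball, then $K[g]$ vanishes outside the $R$-neighborhood of that ball. Hence $k_z$ is supported in the closed ball of radius $R$ about $z$.

For a segment $e$ from $z$ to $z'$ we have
\begin{equation}\label{edge}
k_{z'}(g)-k_z(g)=\int_e\beta[g].
\end{equation}
For a vector field scheme, the expression \eqref{variation} for $\delta_g\phi$ has no terms with $\alpha=0$. Thus \eqref{edge} vanishes whenever $g$ is locally constant near $E(e)$. In particular the total mass $c=k_z(1)$ does not depend on $z$.

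\begin{lemma}\label{lem_degree}
The mass $c$ is zero.
\end{lemma}

The idea is that $k_z$ follows $z$ with degree $c$, while its mass can travel only through the active points, which miss part of the space. To make this precise we convert a family of 0-dimensional chains into a cycle, as in Almgren's construction \cite{Almgren}. We use one standard fact about de Rham currents \cite[\S4.1]{Federer}. Let a current be supported in a compact convex set. If it has positive dimension and no boundary, or has dimension zero and total mass zero, then it is the boundary of its cone, which is supported in the same set.

\begin{proof}
Let $\Delta$ be a $2n$-simplex containing the ball of radius $R+3$ about the origin. By Proposition~\ref{prop_null}, there are a point $x_*$ with $|x_*|<1$ and a number $0<\rho<1$ such that $x_*$ is at distance greater than $\rho$ from $E(\Delta)$.

\emph{Small carriers.} A finite family of closed balls can be enclosed in a family of disjoint closed balls with no larger sum of diameters, by repeatedly replacing two balls that meet with one. We call this merging.

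Finitely many programs cover $\Delta$, and their evaluation points are continuous in $z$. So in a sufficiently fine triangulation of $\Delta$, each edge $e$ has $E(e)$ covered by finitely many closed balls whose diameters sum to at most $\rho/(2n+1)!$. Discard the balls that miss $E(e)$, merge the rest, and call their union $C(e)$. For a simplex $\sigma$ of dimension at least two, define $C(\sigma)$ by merging the balls of all its facets.

For every $\sigma$ of positive dimension, $C(\sigma)$ is then a disjoint union of balls. Each has diameter less than $\rho$ and meets $E(\sigma)$. Consequently
\begin{equation}
x_*\notin C(\sigma),\qquad C(\sigma)\subset V(\sigma),
\end{equation}
where $V(\sigma)$ is the closed $(R+1)$-neighborhood of $\sigma$, a convex set.

\emph{A chain map.} Put $\kappa(v)=k_v$ for each vertex $v$. For an oriented edge $e$, \eqref{edge} shows that $\kappa(\partial e)$ is supported in $C(e)$. It has mass zero on each ball of $C(e)$, as we see by taking $g=1$ near that ball and $g=0$ near the others. Taking cones ball by ball, we get a 1-current $\kappa(e)$ supported in $C(e)$ with $\partial\kappa(e)=\kappa(\partial e)$.

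Inductively, if $\dim\sigma\ge2$ then $\kappa(\partial\sigma)$ is a cycle of positive dimension in $C(\sigma)$. It therefore bounds a current $\kappa(\sigma)$ supported in $C(\sigma)$. Summing over the top simplices gives
\begin{equation}\label{fill}
\kappa(\partial\Delta)=\partial\kappa(\Delta),\qquad x_*\notin\supp\kappa(\Delta).
\end{equation}

\emph{Comparison on the boundary.} For the simplices $\sigma\subset\partial\Delta$, choose inductively currents $\Gamma(\sigma)$ supported in $V(\sigma)$ such that
\begin{equation}
\partial\Gamma(\sigma)=\kappa(\sigma)-c\,\sigma-\Gamma(\partial\sigma).
\end{equation}
This is possible because the right side is supported in $V(\sigma)$, has mass zero when $\sigma$ is a vertex, and is a cycle otherwise. None of these sets $V(\sigma)$ contains $x_*$. Summing over $\partial\Delta$ and using \eqref{fill}, we find
\begin{equation}
c\,\partial\Delta=\partial\big(\kappa(\Delta)-\Gamma(\partial\Delta)\big),
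\end{equation}
where the current in parentheses has compact support in $\R^{2n}\setminus\{x_*\}$. The solid angle form about $x_*$ is closed on that set and has nonzero integral over $\partial\Delta$. Evaluating both sides on this form gives $c=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_field}]
Suppose that $u<n$. Choose $H\in\Hc$ equal to a constant $a>0$ near the closed ball of radius $R$ about the origin. Choose $z_1$ at distance greater than $R$ from $\supp H$, and let $\gamma$ be the segment from $z_1$ to $0$. Consider the curves
\begin{equation}
\gamma_\theta=\phi_h(\theta H,\cdot)\circ\gamma,\qquad 0\le\theta\le1 .
\end{equation}
Their endpoints do not depend on $\theta$, because $H$ is constant near every point evaluated from $z_1$ or from $0$.

Apply the construction above at the Hamiltonian $\theta H$, with $g=H$. The support of $k_z$ and Lemma~\ref{lem_degree} give $K[H](z_1)=0$ and $K[H](0)=a\,k_0(1)=0$. Hence
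\begin{equation}
\frac{d}{d\theta}\,\frac12\int\omega(\gamma_\theta,\gamma_\theta')=\int\omega(\partial_\theta\gamma_\theta,\gamma_\theta')=\int_\gamma\beta[H]=0 .
\end{equation}
So $\int\omega(\gamma_1,\gamma_1')=\int\omega(\gamma_0,\gamma_0')$. Since $\omega(\gamma_1,\gamma_0)$ vanishes at both ends, this can be written as
\begin{equation}\label{action}
\int\omega\Big(\frac{\gamma_1-\gamma_0}{h},\frac{\gamma_1'+\gamma_0'}{2}\Big)=0 .
\end{equation}
Let $h\to0$. By consistency the first argument tends uniformly to $X_H\circ\gamma$, and $\gamma_0,\gamma_1$ tend uniformly to $\gamma$. Their derivatives are bounded by the Lipschitz assumption, so they converge weakly to $\gamma'$. The left side of \eqref{action} therefore tends to $\int\omega(X_H,\gamma')=-\int_\gamma dH=-a$, a contradiction.

Finally, for small $h$ symplectic Euler satisfies all the hypotheses, and it solves only for the $n$ new momenta.
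\end{proof}

\subsection{One evaluation}

\begin{proof}[Proof of Theorem~\ref{thm_two}(c)]
Suppose that such a family exists. For each $h$ its only evaluation takes place at a point $\psi(z)$ that does not depend on $H$, and $E(H,z)\subset\{\psi(z)\}$.

Let $Z$ be the closed unit ball. Choose finitely many $H_j\in\Hc$, with supports of diameter less than $1/2$, whose vector fields have no common zero in $Z$. By consistency we can fix $h$ so small that, for each $z\in Z$, some $j$ satisfies $z\in\supp H_j$ and $\phi_h(H_j,z)\ne\phi_h(0,z)$. Then $\delta_{H_j}\phi_h(\theta H_j,z)\ne0$ for some rational $\theta\in(0,1)$. Consequently
\begin{equation}
\psi(z)\in E(\theta H_j,z)\cap\supp H_j .
\end{equation}
Thus $|\psi(z)-z|<1/2$ on $Z$, and $\psi$ is continuous there because active points persist. By Brouwer's theorem, $\psi(Z)$ contains the ball of radius $1/2$. But Proposition~\ref{prop_null}, applied to the countably many Hamiltonians $\theta H_j$, shows that $\psi(Z)$ has measure zero.
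\end{proof}

\section{Explicit schemes in every dimension}
\label{sec_upper}

Symplectic Euler is implicit because it evaluates $H$ at $(q,P)$, where $P$ is the new momentum. We will evaluate $H$ instead at a nearby point that is locally independent of the momentum. Such a point cannot be chosen continuously on all of phase space. However, where the choice fails we can choose a point that is locally independent of the position.

\subsection{Two sets that cover phase space}

The next lemma uses shifted grids, a device familiar from the superposition theorems of Kolmogorov and Ostrand \cite{Kolmogorov,Ostrand}. Periodic means $\Z^{2n}$-periodic.

\begin{lemma}\label{lem_cover}
There are periodic open sets $U_1,U_2$ with $U_1\cup U_2=\R^{2n}$, and smooth maps
\begin{equation}
\psi_1(q,p)=(q,\pi_1(q,p))\ \text{ on }U_1,\qquad \psi_2(q,p)=(\pi_2(q,p),p)\ \text{ on }U_2,
\end{equation}
such that each $\psi_i-\mathrm{id}$ is periodic and bounded, $\partial_p\psi_1=0$, and $\partial_q\psi_2=0$.
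\end{lemma}

\begin{proof}
For $a\in\R^n$, let $W_a$ be the set of $v\in\R^n$ with $v_i-a_i\in\Z$ for some $i$. The rounding map $[v]_a=(a_i+\lfloor v_i-a_i\rfloor)_i$ is locally constant off $W_a$.

Take a finite smooth partition of unity $\zeta_j$ on $\R^n/\Z^n$, each member supported in a cube of side less than $1/n$. Choose shifts $a^j$ whose $i$th coordinates are pairwise distinct modulo $\Z$, for every $i$. Let $U_1$ be the complement of $\bigcup_j\supp\zeta_j\times W_{a^j}$, and put
\begin{equation}
\pi_1(q,p)=\sum_j\zeta_j(q)\,[p]_{a^j}.
\end{equation}
On $U_1$ this is smooth and locally independent of $p$.

Each $p$ has a neighborhood that meets at most $n$ of the sets $W_{a^j}$. The corresponding $n$ cubes do not cover the circle in any coordinate. So some $W_b$ avoids all of them. By compactness there are a finite smooth partition of unity $\zeta'_l$ on $\R^n/\Z^n$ and shifts $b^l$ such that
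\begin{equation}\label{avoid}
\supp\zeta'_l\cap W_{a^j}\ne\emptyset\quad\Longrightarrow\quad\supp\zeta_j\cap W_{b^l}=\emptyset .
\end{equation}
Let $U_2$ be the complement of $\bigcup_lW_{b^l}\times\supp\zeta'_l$, and put $\pi_2(q,p)=\sum_l\zeta'_l(p)[q]_{b^l}$. By \eqref{avoid}, the complements of $U_1$ and $U_2$ are disjoint.
\end{proof}

Fix a smooth periodic partition of unity $\chi_1+\chi_2=1$ with $\supp\chi_i\subset U_i$. Choose $\rho>0$ so that the closed $3\rho$-neighborhood of $\supp\chi_i$ lies in $U_i$, and let $A_i$ be its closed $\rho$-neighborhood. By periodicity, all derivatives of $\psi_i$ of positive order are bounded on $A_i$.

We place this structure on a grid of small size $\varepsilon$. For a step that starts at time $t$, put
\begin{equation}\label{rescale}
y=z/\varepsilon,\qquad G(\sigma,y)=H(t+\varepsilon^2\sigma,\varepsilon y),\qquad\tau=h/\varepsilon^2 .
\end{equation}
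The flow of $H$ over time $h$ becomes the flow of $G$ over time $\tau$. A derivative of $G$ of order $j$ is $\bigo(\varepsilon^j)$. A map is symplectic in $y$ if and only if it is symplectic in $z$. For the rest of this section, $(q,p)$ denotes $y$.

For a function $K(y)$, the two symplectic Euler maps $(q,p)\mapsto(Q,P)$ are \cite[\S VI.3]{Hairer}
\begin{equation}\label{euler}
\begin{aligned}
\Phi_1[K]&: & P&=p-\partial_qK(q,P), & Q&=q+\partial_pK(q,P),\\
\Phi_2[K]&: & Q&=q+\partial_pK(Q,p), & P&=p-\partial_qK(Q,p).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem_stage}
Suppose that for all $G$ under consideration, $K$ is smooth, is supported in $A_1$, and satisfies $|\nabla K|\le\rho$ and $\|\nabla^2K\|\le1/2$. Suppose that on $U_1$, $K(y)$ is a given smooth function of $y$ and of the derivatives of $G$ of order less than $k$ at $s$ points. Suppose finally that these points are given smooth functions of $y$ with zero $p$-derivative. Then $\Phi_1[K]$ is an explicit symplectic scheme that uses $s$ evaluations of order $k$. The same holds for $\Phi_2[K]$, with $A_2$, $U_2$ and $q$ in place of $A_1$, $U_1$ and $p$.
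\end{lemma}

\begin{proof}
The equation for $P$ is a contraction, and its solution has $|P-p|\le\rho$. If $(q,p)\notin A_1$, the map is the identity near $(q,p)$ and no evaluation is needed.

Otherwise the ball $\{(q,P):|P-p|\le\rho\}$ lies in $U_1$, and the $s$ points are constant on it. They are therefore known from $(q,p)$. Evaluations of order $k$ at these points determine $\nabla K$ on the whole ball, by the chain rule. So the equation for $P$ involves stored data only. Its Jacobian is $I+\partial_p\partial_qK$, which is invertible. Hence $(Q,P)$ is locally a smooth function of $(q,p)$ and the stored data.
\end{proof}

\subsection{Two evaluations}

\begin{proof}[Proof of Theorem~\ref{thm_two}(a)]
Set
\begin{equation}
\tau=h^{1/(2r+1)},\qquad\varepsilon=\tau^r,\qquad k=2r+2,\qquad J=rk,
\end{equation}
which agrees with \eqref{rescale}. The scheme is the leapfrog map $\Phi_2[K_2]\circ\Phi_1[K_1]$ for suitable $K_1,K_2$. We first choose these functions to achieve high order, by the method of modified equations \cite{CHV}. We then alter them so that Lemma~\ref{lem_stage} applies. Until the last paragraph only finitely many derivatives of $H$ occur, so the estimates are uniform once $m$ is large enough.

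\emph{Matching the flow.} Say that $S(q,P)$ generates the map defined by $p=P+\partial_qS$ and $Q=q+\partial_PS$. The flow of $G$ is generated by the solution of the Hamilton--Jacobi equation \cite[\S VI.5]{Hairer}
\begin{equation}\label{HJ}
\partial_\tau S=G(\tau,q+\partial_PS,P),\qquad S|_{\tau=0}=0 .
\end{equation}
Its Taylor coefficients in $\tau$ are polynomials in the derivatives of $G$ at time zero.

For small $K_1,K_2$, the map $\Phi_2[K_2]\circ\Phi_1[K_1]$ is generated by
\begin{equation}\label{Ssharp}
S^\sharp(q,P)=K_1(q,\tilde P)+K_2(Q,\tilde P)+(Q-q)\cdot(P-\tilde P),
\end{equation}
where $(Q,\tilde P)$ is the stationary point of the right side:
\begin{equation}
Q=q+\partial_pK_1(q,\tilde P)+\partial_pK_2(Q,\tilde P),\qquad\tilde P=P+\partial_qK_2(Q,\tilde P).
\end{equation}
Indeed, stationarity gives $\partial_PS^\sharp=Q-q$ and $\partial_qS^\sharp=\partial_qK_1+\tilde P-P=p-P$.

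Take $K_i=\chi_i\sum_{j=1}^J\tau^jF_j$, and regard $G$ and $\tau$ as independent for the moment. Since $Q-q$ and $\tilde P-P$ are $\bigo(\tau)$, the coefficient of $\tau^j$ in \eqref{Ssharp} is $F_j$ plus a polynomial in the derivatives of $\chi_1,F_1,\dotsc,F_{j-1}$. Equating it to the coefficient of $S$ determines $F_j$ recursively. Each $F_j=F_j[G]$ is a polynomial in the derivatives of $G$ at $(0,y)$, with smooth periodic coefficients that do not depend on $G$. By Taylor's theorem,
\begin{equation}
S^\sharp-S=\bigo(\tau^{J+1})\quad\text{in }C^2 .
\end{equation}

\emph{Freezing the data.} Let $G_x$ be the Taylor polynomial of $G$ of total degree $k-1$ about $(0,x)$. Define
\begin{equation}\label{Khat}
\hat K_i(y)=\chi_i(y)\sum_{j=1}^J\tau^j\,F_j[G_x](y)\Big|_{x=\psi_i(y)},\qquad\phi_h=\Phi_2[\hat K_2]\circ\Phi_1[\hat K_1].
\end{equation}
The functions $\hat K_i$ are $\bigo(\tau)$ in $C^2$. By Lemma~\ref{lem_stage}, for small $h$ each factor is symplectic and explicit and uses one evaluation of order $k$. The range in the original variables is $\bigo(\varepsilon)$, and $\varepsilon\le h^{1/3}$.

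For bounded $y-x$, every derivative of $(G-G_x)(\sigma,y)$ in $(\sigma,y,x)$ is $\bigo(\varepsilon^k)$ at $\sigma=0$. This holds because the integral form of the Taylor remainder contains only derivatives of $G$ of order at least $k$. Hence $\hat K_i-K_i=\bigo(\tau\varepsilon^k)=\bigo(\tau^{J+1})$ in $C^3$. The function $\hat S$ given by \eqref{Ssharp} for $\hat K_1,\hat K_2$ therefore satisfies
\begin{equation}\label{Shat}
\hat S-S=\bigo(\tau^{J+1})\quad\text{in }C^2 .
\end{equation}
So in the variables $y$, the scheme and the flow differ by $\bigo(\tau^{J+1})$ in $C^1$. In the variables $z$ the local error is of order
\begin{equation}
\varepsilon\tau^{J+1}=\tau^{(2r+1)(r+1)}=h^{r+1}.
\end{equation}
The Jacobians differ by $\bigo(\tau^{J+1})=\bigo(h)$, which gives the Lipschitz constant $1+\bigo(h)$.

\emph{Energy.} Let $H$ be autonomous with all derivatives bounded. Then \eqref{Shat} holds in every $C^l$. Write $S[F]$ for the solution of \eqref{HJ} at time $\tau$ with an autonomous Hamiltonian $F$. Linearizing \eqref{HJ} shows that the derivative of $S[F]$ in a direction $f$ is the time integral of $f$ along the orbit. This equals $\tau f+\bigo(\tau^2\|f\|_{C^{l+1}})$ in $C^l$. Define
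\begin{equation}
G^0=G,\qquad G^{i+1}=G^i+\tau^{-1}\big(\hat S-S[G^i]\big).
\end{equation}
By induction, $G^i=G+\bigo(\tau^J)$ and $\hat S-S[G^i]=\bigo(\tau^{J+1+i})$ in every $C^l$. The function $G^i$ is conserved by its own flow, so one step of the scheme changes it by $\bigo(\tau^{J+1+i})$. Take $i\ge(2r+1)(\nu+1)$. Over $h^{-\nu-1}$ steps, $G^i$ and $G$ then change by $\bigo(\tau^J)$. Since $G(y)=H(z)$ and $\tau^J\le h^r$, this proves \eqref{energy}.
\end{proof}

\subsection{Values and gradients only}

An evaluation of high order returns many numbers when $n$ is large. We now show that a dimension-independent count is also possible with values and gradients. The linear term of the Taylor polynomial is produced by finite differences, along displacements that are themselves symplectic.

\begin{proof}[Proof of Theorem~\ref{thm_two}(b)]
Take $\varepsilon=h^{1/4}$, so that $\tau=\varepsilon^2$, and freeze time by setting $G(y)=H(t,\varepsilon y)$. The estimates for functions below hold with any fixed number of derivatives, provided $m$ is large enough.

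On $U_1$ put $w=p-\pi_1(q,p)$, so that $\partial_pw=I$. Put $v(y)=(\partial_pH)(t,\varepsilon y)$, whose derivatives are $\bigo(\varepsilon)$. On $A_1$, Taylor's formula gives
\begin{equation}\label{lin}
G=G\circ\psi_1+\varepsilon\,v\cdot w+\bigo(\varepsilon^2).
\end{equation}
Let $e_1(q)$ and $e_2(q)$ be the vectors with components $\sin(2\pi q_i)/2\pi$ and $\cos(2\pi q_i)/2\pi$. Their Jacobians $D_1,D_2$ are diagonal and satisfy $D_1^2+D_2^2=I$. For $l=1,2$ define on $U_1$
\begin{equation}
f_l=\varepsilon^{-1}\big[G(\psi_1+(0,e_l))-G(\psi_1)\big].
\end{equation}
On $A_1$ we have $f_l=v\cdot e_l+\bigo(\varepsilon)$, and so $\nabla f_l=(D_lv,0)+\bigo(\varepsilon)$.

Let $a_l$ be a smooth periodic function equal to $\frac12w\cdot D_lw$ near $A_1$. Let $\Theta_l$ be its Hamiltonian flow over time $\varepsilon$. This symplectic map does not depend on $H$. Since $\partial_pa_l=D_lw$ on $A_1$, we have on $\supp\chi_1$
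\begin{equation}\label{diffq}
f_l\circ\Theta_l-f_l=\varepsilon\,v\cdot D_l^2w+\bigo(\varepsilon^2).
\end{equation}
Define
\begin{equation}
K^0=\chi_1\,(G\circ\psi_1-f_1-f_2),\qquad K^l=(\chi_1\circ\Theta_l^{-1})\,f_l\quad(l=1,2).
\end{equation}
Summing \eqref{diffq} over $l$ and using \eqref{lin}, we obtain
\begin{equation}\label{decomp}
\chi_1G=K^0+K^1\circ\Theta_1+K^2\circ\Theta_2+\bigo(\varepsilon^2).
\end{equation}

For small $\varepsilon$, the functions $K^0,K^1,K^2$ are supported in $A_1$ and have bounded derivatives. They involve only values of $G$, at three, two and two points respectively, and these points have zero $p$-derivative. By Lemma~\ref{lem_stage}, the symplectic maps
\begin{equation}\label{three}
\Phi_1[\tau K^0],\qquad\Theta_l^{-1}\circ\Phi_1[\tau K^l]\circ\Theta_l\quad(l=1,2)
\end{equation}
are explicit and together use seven evaluations of order one. In $C^1$ they equal $\mathrm{id}+\tau X_{K^0}+\bigo(\tau^2)$ and $\mathrm{id}+\tau X_{K^l\circ\Theta_l}+\bigo(\tau^2)$.

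Treat $\chi_2G$ in the same way, exchanging $q$ with $p$, replacing $a_l$ by $-a_l$, and using $\Phi_2$. Let $\phi_h$ be the composition of all six maps. It uses fourteen evaluations and has range $\bigo(\varepsilon)$ in the original variables. By \eqref{decomp} and its counterpart,
\begin{equation}
\phi_h=\mathrm{id}+\tau X_G+\bigo(\tau\varepsilon^2+\tau^2)=\mathrm{id}+\tau X_G+\bigo(h)\quad\text{in }C^1 .
\end{equation}
In the original variables this reads $\phi_h(z)=z+hX_H(t,z)+\bigo(h^{5/4})$ and $D_z\phi_h=I+\bigo(h)$. Since $\varphi_h(z)=z+hX_H(t,z)+\bigo(h^2)$, the proof is complete.
\end{proof}

\section{Dissipative systems and Bregman dynamics}
\label{sec_dissip}

We record what the results say about the systems that motivated them.

\begin{itemize}
\item A presymplectic integrator on the original phase space, as in \cite{FJV}, advances $t$ by $h$ and maps one time slice symplectically to the next. Restricted to autonomous Hamiltonians, it is a symplectic method. So whenever it is a scheme in the sense of Definition~\ref{def_scheme}, the lower bounds apply to it. Conversely, the schemes of Theorem~\ref{thm_two} preserve $\omega$ between time slices for time-dependent $H$, with no second copy of the system and no coupling constant.

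\item Theorem~\ref{thm_field} also covers the conformal systems $\dot q=\partial_pH$, $\dot p=-\partial_qH-\gamma p$ \cite{MP}. Suppose that a family consistent with these equations satisfies $\phi_h^*\omega=e^{-\gamma h}\omega$. Then $e^{\gamma h/2}\phi_h$ is symplectic. The proof used consistency only through $\phi_h(0,\cdot)\to\mathrm{id}$ and $\phi_h(H,\cdot)-\phi_h(0,\cdot)=hX_H+o(h)$, and both relations survive this scaling. Friction therefore does not reduce the number of unknowns.

\item The lower bounds concern methods that work for all $H\in\Hc$, and a special family of Hamiltonians can avoid them. The Bregman Hamiltonian does so. Let $\vartheta$ be its convex kernel and $\alpha,\beta,\gamma$ its functions of time, with $\dot\gamma=e^\alpha$. In the canonical variables $Q=e^\gamma q$ and $P=\nabla\vartheta(q)+e^{-\gamma}p$, its equations are
\begin{equation}
\dot Q=e^{\alpha+\gamma}\nabla\vartheta^*(P),\qquad\dot P=-e^{\alpha+\beta}\nabla f(e^{-\gamma}Q).
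\end{equation}
This form is essentially contained in \cite{Wibisono,DJ}. It is separable, so the ordinary leapfrog is explicit for it. Within the equivariant class, doubling is forced by general Hamiltonians, but it is not needed for this one.
\end{itemize}

\section{Discussion}
\label{sec_disc}

The two standard ways of integrating a general Hamiltonian symplectically are optimal in their classes. Among consistent, uniformly Lipschitz vector field schemes of bounded range, none has a smaller implicit system than symplectic Euler. Among explicit translation equivariant schemes, none has a smaller phase space than the doubled one. Outside these classes, two evaluations per step are necessary and sufficient.

The lower bounds are about exact symplecticity. They do not prevent an explicit method from being symplectic to high order, or to rounding error. The upper bounds count evaluations of $H$ only. The schemes of Section~\ref{sec_upper} solve equations built from stored data and cutoff functions, and we have not bounded their arithmetic cost or their error constants in terms of $n$. We make no claim that they are competitive in practice.

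Several questions remain. We do not know whether every order can be reached with a dimension-independent number of values and gradients, nor the least number that gives convergence. We also do not know whether Theorem~\ref{thm_field} holds without the bound on the range. Finally, long-time energy conservation requires only that a method be conjugate to a symplectic one. It would be useful to know how much of Lemma~\ref{lem_rigid} survives when the conjugacy may depend on $H$.

\end{document}
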